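# Odd interactions in the Sherrington–Kirkpatrick model with ferromagnetic interaction: non-Gaussian free energy and magnetization reversals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed $p$-spin Ising models with a Curie–Weiss interaction of strength $\gamma$ and no external field. For even mixtures, Dey and Kang proved that in the ferromagnetic regime the free energy has Gaussian fluctuations, equal to those of the spin glass in an effective field. We show that both conclusions fail for every mixture that is not even, throughout the ferromagnetic regime: the limit law is skew-normal, and no fixed field reproduces the fluctuations. For such mixtures the magnetization of a single sample can reverse direction as $\gamma$ varies, and we give an exact criterion for the reversals to accumulate at the phase boundary. They do so for the SK model at any $\beta>1$ with a sufficiently small non-zero $3$-spin term. There, when $N\to\infty$ and then $\gamma\downarrow\beta$, the direction of the magnetization becomes the sign of an explicit stationary Gaussian process in $\ln(\gamma-\beta)$. It reverses at a rate of at least $\sqrt{3+3\sqrt2}/(2\pi)$ in this variable, however small the perturbation.

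## 1. Introduction

Adding a Curie–Weiss term to the Sherrington–Kirkpatrick (SK) Hamiltonian gives the SKFI model, in which a large coupling $\gamma$ produces two states of magnetization $\pm\mu$. Chen [Che14a] found its limiting free energy. Dey and Kang [DK26] recently determined the fluctuations in this ferromagnetic regime. Their main theorem says that, at scale $N^{-1/2}$, the free energy fluctuates like that of the SK model in the field $\gamma\mu$. It is therefore asymptotically Gaussian by the theorem of Chen, Dey and Panchenko [CDP17].

The theorem is stated for mixtures of even $p$-spin interactions. In spin glass theory this hypothesis is often a technical one, as it turned out to be for the Parisi formula [Tal06, Pan14]. We show that here it is necessary. An odd term leaves the two states equal in law, but in each sample their log-partition functions differ by order $\sqrt N$, and the sample chooses the larger.

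Our main subject is how this choice depends on $\gamma$. The Curie–Weiss term is symmetric under the spin flip, so one might expect a sample to keep its preferred direction as $\gamma$ grows. In fact every finite pattern of directions has positive limiting probability. Near the ferromagnet–spin glass boundary of the SK model, an arbitrarily small cubic term forces about one reversal, or more, per decade of $\gamma-\beta$.

### 1.1. The model

Let $\xi(x)=\sum_{p\ge2}\beta_p^2x^p$ with $0<\sum_p2^p\beta_p^2<\infty$. We call $\xi$ *even* if $\beta_p=0$ for all odd $p$. On $\Sigma_N=\{-1,1\}^N$, let $H$ be the centered Gaussian process with
$$\mathbb E H(\sigma)H(\tau)=N\xi(R_{\sigma,\tau}),\qquad R_{\sigma,\tau}=\frac1N\sum_i\sigma_i\tau_i .$$
With $m(\sigma)=N^{-1}\sum_i\sigma_i$, $\gamma>0$ and $h\in\mathbb R$, set
$$Z_N(\gamma)=\sum_\sigma e^{H(\sigma)+\gamma Nm(\sigma)^2/2},\qquad Z_N^{SK}(h)=\sum_\sigma e^{H(\sigma)+hNm(\sigma)}.$$
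The free energies are $F_N=N^{-1}\ln Z_N$ and $F_N^{SK}=N^{-1}\ln Z_N^{SK}$, and a bar denotes their means. We write $\langle\cdot\rangle_\gamma$ for the Gibbs average of the first model. The same $H$ is used for all $\gamma$ and $h$.

### 1.2. The phase diagram

Let $F^{SK}=\lim_N\bar F_N^{SK}$. As in [Che14a, DK26], the phases are classified by
$$\Omega(\gamma)=\operatorname*{argmax}_{\mu\in[-1,1]}\{F^{SK}(\gamma\mu)-\gamma\mu^2/2\}.$$

**Proposition 1.1.** *For every $\xi$ there is a finite $\gamma_c\ge\max\{1,\sqrt{\xi''(0)}\}$ such that $\Omega(\gamma)=\{0\}$ for $\gamma\le\gamma_c$, and $\Omega(\gamma)=\{\pm\mu(\gamma)\}$ with $\mu(\gamma)>0$ for $\gamma>\gamma_c$. The effective field $h(\gamma)=\gamma\mu(\gamma)$ is an increasing bijection from $(\gamma_c,\infty)$ to $(0,\infty)$.*

### 1.3. Main results

For even $\xi$ and $\gamma>\gamma_c$, Theorem 2.4 and Corollary 2.5 of [DK26] give $N\operatorname{Var}(F_N(\gamma)-F_N^{SK}(h(\gamma)))\to0$ and a central limit theorem. Our first theorem shows that neither extends to any other mixture. The constants $\nu_\pm$ are defined in (2.9).

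**Theorem 1.2.** *Let $\gamma>\gamma_c$ and $\nu_\pm=\nu_\pm(h(\gamma))$. Then $\nu_->0$ if and only if $\xi$ is not even, and the following hold.*

*i) With $z_1,z_2$ independent standard Gaussians,*
$$\sqrt N\big(F_N(\gamma)-\bar F_N(\gamma)\big)\xrightarrow{d}\sqrt{\nu_+}\,z_1+\sqrt{\nu_-}\,\big(|z_2|-\sqrt{2/\pi}\big).$$
*The limit is Gaussian if and only if $\xi$ is even.*

*ii) For every fixed $h'\in\mathbb R$,*
$$\lim_{N\to\infty}N\operatorname{Var}\big(F_N(\gamma)-F_N^{SK}(h')\big)\ge(1-2/\pi)\,\nu_- .$$
*For $h'=\pm h(\gamma)$ the limit equals $(2-2/\pi)\nu_-$.*

For an interval $I\subset(\gamma_c,\infty)$, define the *number of reversals* $\mathcal N_N(I)$ as follows. It is the supremum of those $n$ for which there are $\gamma_0<\dots<\gamma_n$ in $I$ such that the $\langle m\rangle_{\gamma_j}$ alternate in sign and $|\langle m\rangle_{\gamma_j}|>\mu(\gamma_j)/2$. It is zero if there is no such $n$.

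**Theorem 1.3.** *Suppose that $\xi$ is not even.*

*i) For $\gamma_c<\gamma_1<\dots<\gamma_n$, the vector $(\langle m\rangle_{\gamma_j}/\mu(\gamma_j))_{j\le n}$ converges in law to a random element of $\{-1,1\}^n$, which takes each of its $2^n$ values with positive probability.*

*ii) If $\gamma_c=\sqrt{\xi''(0)}$, then $\mathcal N_N((\gamma_c,\gamma_c+\varepsilon))\to\infty$ in probability for every $\varepsilon>0$.*

*iii) If $\gamma_c>\sqrt{\xi''(0)}$, then*
$$\lim_{\gamma,\gamma'\downarrow\gamma_c}\ \lim_{N\to\infty}\mathbb P\big(\langle m\rangle_\gamma\langle m\rangle_{\gamma'}<0\big)=0.$$

By Proposition 1.1, cases (ii) and (iii) are exhaustive, and (iii) applies whenever $\xi''(0)<1$. The next theorem shows that (ii) occurs arbitrarily close to the low-temperature SK model. Define
$$r(x)=(3+2\sqrt2)\Big(3c+(c^2-1)^{3/2}-(c^2+1)^{3/2}\Big),\qquad c=\cosh\frac x2. \tag{1.1}$$

**Theorem 1.4.** *For every $\beta>1$ there is $b_0>0$ such that the following hold for $\xi(x)=\beta^2x^2/2+bx^3$ with $0<b<b_0$.*

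*i) We have $\gamma_c=\beta$. As $\gamma\downarrow\beta$,*
$$\mu(\gamma)\sim\frac{\gamma-\beta}{\sqrt{3b}},\qquad \frac{\nu_-}{\nu_++\nu_-}\longrightarrow3-2\sqrt2 .$$

*ii) The function $r$ is the covariance of a centered stationary Gaussian process $Y$. Fix $x_1,\dots,x_n\in\mathbb R$ and let $\gamma_j=\beta+\varepsilon e^{-x_j}$. As $N\to\infty$ and then $\varepsilon\downarrow0$,*
$$\big(\langle m\rangle_{\gamma_j}/\mu(\gamma_j)\big)_{j\le n}\xrightarrow{d}\big(\operatorname{sgn}Y(x_j)\big)_{j\le n}.$$

*iii) For every $K<\sqrt{3+3\sqrt2}/(2\pi)\approx0.428$,*
$$\lim_{\varepsilon\downarrow0}\ \liminf_{N\to\infty}\ \mathbb P\Big(\mathcal N_N([\beta+\varepsilon,\beta+1])\ge K\ln\frac1\varepsilon\Big)=1.$$

**Remark 1.5.** The ratio in (i), the process in (ii) and the constant in (iii) depend on neither $\beta$ nor $b$. In particular, the theorem of [DK26] is not even approximately true for nearly even mixtures, uniformly in $\gamma$. Indeed $N\operatorname{Var}F_N^{SK}(h(\gamma))\to\nu_++\nu_-$ (Section 4.2), so for every $b\in(0,b_0)$,
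$$\lim_{\gamma\downarrow\beta}\lim_{N\to\infty}\frac{\operatorname{Var}\big(F_N(\gamma)-F_N^{SK}(h(\gamma))\big)}{\operatorname{Var}F_N^{SK}(h(\gamma))}=\Big(2-\frac2\pi\Big)(3-2\sqrt2)\approx0.23 .$$
In all our statements $N\to\infty$ is taken first. We prove no upper bound on $\mathcal N_N$ and no growth rate in $N$.

### 1.4. Related results

**Fluctuations.** Baik and Lee [BL17] proved Gaussian fluctuations in the ferromagnetic regime of the spherical $2$-spin model. To pass from overlaps to fluctuations we use the Stein argument of [CDP17] and the comparison of Gibbs measures in [DK26, Lemma 6.4].

**Random choice of a state.** A $\sqrt N$ fluctuation also selects between two states in the random field Curie–Weiss model [APZ92, Kül97]. With two-valued symmetric fields, the choice there is made by the sign of the total field, whatever the coupling. In Theorem 1.3(ii), the statistic that makes the choice decorrelates from any fixed one as $\gamma\downarrow\gamma_c$.

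**Disorder chaos.** We need a chaos estimate that Chen proved for even mixtures [Che13, Che14b]. It is identified in [CDP17] as the missing ingredient for odd mixtures, so we include a proof (Lemma 4.1). The proof combines Guerra's interpolation [Gue03], used for two independent systems in [CDP17, Proposition 1], with the quadratic coupling of Guerra and Toninelli [GT02]. The idea of propagating chaos from small correlations to all correlations is due to Chatterjee [Cha09].

**The phase boundary.** For the SK model, Pei [Pei26] identified the susceptibility with $\chi$ below and proved that $\gamma_c=\max\{1,\beta\}$. Proposition 1.1 makes the same identification for general $\xi$. Theorem 1.4 relies on Lopatto's description of the SK Parisi measure [Lop26, Theorem 1.1]. Our Lemma 6.1 is a local version of the gap exclusion argument used there.

### 1.5. Organization

Section 2 constructs the limiting Gaussian process, and Section 3 proves Proposition 1.1. Section 4 proves Theorems 1.2 and 1.3(i). Section 5 completes Theorem 1.3, and Section 6 proves Theorem 1.4.

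## 2. The Parisi solution and the limiting process

### 2.1. Facts about the Parisi formula

For a probability measure $\zeta$ on $[0,1]$, write $\zeta(q)=\zeta([0,q])$ and let $\Phi=\Phi_\zeta$ solve
$$\partial_q\Phi=-\tfrac12\xi''(q)\big(\partial_x^2\Phi+\zeta(q)(\partial_x\Phi)^2\big),\qquad\Phi(1,x)=\ln\cosh x.$$
We use the following known results.

**(F1)** [Tal06, Pan14, AC15b] We have $F^{SK}(h)=\min_\zeta\mathcal P(\zeta,h)$, where
$$\mathcal P(\zeta,h)=\ln2+\Phi_\zeta(0,h)-\frac12\int_0^1q\xi''(q)\zeta(q)\,dq .$$
The minimizer $\zeta_h$ is unique.

**(F2)** [AC15a, JT16] The function $\Phi_\zeta$ is even in $x$, with $\Phi_\zeta\ge\ln\cosh x$, $|\partial_x\Phi_\zeta|<1$ and $0<\partial_x^2\Phi_\zeta\le1$. Each $x$-derivative of positive order is continuous and is bounded uniformly in $\zeta$. If $\zeta_n\to\zeta$ weakly, then $\Phi_{\zeta_n}$ and its $x$-derivatives converge uniformly.

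For $T\ge\xi'(1)$, the time change $q\mapsto\xi'(q)/T$ turns $\Phi_\zeta$, up to an additive constant, into a solution for the mixture $Tx^2/2$. Hence (F2) holds jointly in $(\zeta,b)$ for the mixtures of Theorem 1.4. By compactness and uniqueness, $\zeta_h$ is continuous in $h$, and for those mixtures it is continuous in $(h,b)$.

Let $dV_q=\xi''(q)\zeta(q)\partial_x\Phi(q,V_q)\,dq+\sqrt{\xi''(q)}\,dB_q$, where $B$ is a Brownian motion, and set $D_j=\partial_x^j\Phi(q,V_q)$. In the clock $\rho=\xi'(q)$, with $\tilde B$ the time-changed Brownian motion, Itô's formula gives
$$dD_1=D_2\,d\tilde B,\qquad dD_2=-\zeta(q) D_2^2\,d\rho+D_3\,d\tilde B,\qquad dD_3=-3\zeta(q) D_2D_3\,d\rho+D_4\,d\tilde B. \tag{2.1}$$

**(F3)** [JT17, Proposition 1.1] Take $\zeta=\zeta_h$ and $V_0=h$. Let $\Gamma(q)=\mathbb ED_1^2$, so that $\Gamma'(q)=\xi''(q)\mathbb ED_2^2$. Then $\Gamma(q)=q$ and $\Gamma'(q)\le1$ for all $q\in\operatorname{supp}\zeta_h$.

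We also need a strict form of the GHS-type inequality in [Lop26, Proposition 3.1].

**Lemma 2.1.** *For every $\zeta$, we have $\partial_x^3\Phi_\zeta(0,x)<0$ for $x>0$, and $\partial_x^4\Phi_\zeta(0,0)<0$.*

*Proof.* Start $V$ at $x>0$ and let $T=\xi'(1)$. By (2.1), $D_3\exp(3\int\zeta D_2\,d\rho)$ is a bounded martingale. It vanishes when $V$ hits $0$, and the exponential factor is at least $1$. Optional stopping gives
$$-\partial_x^3\Phi(0,x)\ge\mathbb E\big[2\tanh V_1\operatorname{sech}^2V_1;\ \min V>0\big].$$
In the clock $\rho$, the drift of $V$ lies in $[0,1]$ while $V>0$. So if $x+\tilde B$ stays positive on $[0,T]$ and ends in $[1,2]$, then $V$ stays positive and ends in $[1,2+T]$. By reflection, this event has probability $\int_1^2(p_T(y-x)-p_T(y+x))\,dy$, where $p_T$ is the $\mathcal N(0,T)$ density. This is positive for $x>0$ and has positive derivative at $x=0$. ∎

### 2.2. The fixed point equation

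Write $\Phi^h=\Phi_{\zeta_h}$ and set
$$d(h)=\min\operatorname{supp}\zeta_h,\qquad a_k(h)=\partial_x^{k+1}\Phi^h(0,h),\qquad\chi=a_1(0)\in(0,1].$$
Each $a_k$ is continuous, $a_k(-h)=(-1)^{k+1}a_k(h)$, and $a_0(h)>0$ for $h>0$. Given two fields $h_1,h_2$, put
$$d_i=d(h_i),\qquad\bar d=\sqrt{d_1d_2},\qquad A_k=a_k(h_1)a_k(h_2),\qquad\psi(c)=\sum_{k\ge0}A_k\frac{c^k}{k!}.$$

On $[0,d_i]$ the Parisi equation is a heat equation. Hence $a_k(h_i)=\mathbb Ef_i^{(k)}(z_i)$, where $f_i(x)=\partial_x\Phi^{h_i}(d_i,h_i+x)$ and $z_i\sim\mathcal N(0,\xi'(d_i))$. If $(z_1,z_2)$ is jointly Gaussian with covariance $c$, the Hermite expansion gives
$$\psi^{(j)}(c)=\mathbb Ef_1^{(j)}(z_1)f_2^{(j)}(z_2),\qquad j\ge0,\quad c^2\le\xi'(d_1)\xi'(d_2). \tag{2.2}$$
When $h_1=h_2=h$, let $\Lambda(u)=\psi(\xi'(u))$. Then (F3) at $d=d(h)$ reads
$$\Lambda(d)=d,\qquad\Lambda'(d)=\Gamma'(d)\le1. \tag{2.3}$$

In particular, $d(h)\ge a_0(h)^2>0$ for $h\ne0$. For $h=0$ we have $\Lambda(0)=0$, and $a_3(0)\neq0$ by Lemma 2.1. If $d(0)$ were positive, $\Lambda$ would be strictly convex on $[0,d(0)]$, contradicting (2.3). So $d(0)=0$, and (2.3) gives $\xi''(0)\chi^2\le1$.

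By continuity of $\zeta_h$, we get $d(h)\to0$ as $h\to0$. Thus (2.2) and (F2) yield
$$\psi'(c)=\chi^2+o(1),\qquad\psi''(c)=o(1)\qquad\text{as }h_1,h_2\to0, \tag{2.4}$$
uniformly over the range of $c$ in (2.2).

Below, $M=t^{\ell}\prod_kA_k^{n_k}$ denotes a monomial in the variables $t,A_0,A_1,\dots$. We write $\ell_M=\ell$ and $M(h)=\prod_ka_k(h)^{n_k}$.

**Lemma 2.2.** *For complex $|t|<1$, the equation*
$$u=\psi(t\xi'(u)) \tag{2.5}$$
*has a unique solution $u_t=u_t(h_1,h_2)$ with $|u|\le\bar d$. It is the sum of a power series $U$ in $t,A_0,A_1,\dots$ that solves (2.5) formally. The coefficients of $U$ are non-negative and depend only on $\xi$. The absolute values of its terms sum to at most $\bar d$ for $|t|\le1$.*

*Proof.* For $|u|\le\bar d$, Cauchy–Schwarz gives $|\xi^{(j)}(u)|^2\le\xi^{(j)}(d_1)\xi^{(j)}(d_2)$. A second application, with (2.3), gives
$$\sum_k|A_k|\frac{\xi'(\bar d)^k}{k!}\le\bar d,\qquad\xi''(\bar d)\sum_k|A_{k+1}|\frac{\xi'(\bar d)^k}{k!}\le1 .$$
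So the right side of (2.5) maps the disc $|u|\le\bar d$ into itself and is $|t|$-Lipschitz there. Its iterates started from $0$ converge to the unique fixed point.

As formal series, the iterates have no constant term, so each monomial receives finitely many contributions. Their coefficients are non-negative and increase with each step, and the coefficient of $t^\ell$ is fixed after $\ell+1$ steps. Let $U$ be the limit. By the first inequality above, each iterate is at most $\bar d$ when evaluated at $t=1$ and $(|A_k|)_k$. Monotone and dominated convergence finish the proof. ∎

Replacing $h_2$ by $-h_2$ turns $\psi(c)$ into $-\psi(-c)$. Thus, with $\psi$ formed from $(h_1,h_2)$, the number $u=u_t(h_1,\pm h_2)$ satisfies
$$\pm u=\psi(\pm t\xi'(u)). \tag{2.6}$$

### 2.3. The limiting process

Let $c_M\ge0$ be the coefficient of $M$ in $\xi(U)$. By Lemma 2.2,
$$C(h_1,h_2):=\int_0^1\xi(u_t(h_1,h_2))\,dt=\sum_M\frac{c_M}{\ell_M+1}M(h_1)M(h_2). \tag{2.7}$$
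With i.i.d. standard Gaussians $z_M$, this is the covariance of
$$X(h)=\sum_M\sqrt{\frac{c_M}{\ell_M+1}}\;M(h)\,z_M. \tag{2.8}$$
Define
$$X_\pm(h)=\frac{X(h)\pm X(-h)}2,\qquad\nu_\pm(h)=\operatorname{Var}X_\pm(h)=\frac{C(h,h)\pm C(h,-h)}2. \tag{2.9}$$
Each function $M(\cdot)$ is even or odd. The process $X_+$ collects the even terms of (2.8) and $X_-$ the odd terms, so the two are independent.

## 3. Proof of Proposition 1.1

The convex function $F^{SK}$ lies below the smooth function $\mathcal P(\zeta_h,\cdot)$ and touches it at $h$. It is therefore differentiable, with derivative $a_0(h)$.

By Lemma 2.1, $\partial_x\Phi_\zeta(0,x)/x$ is strictly decreasing on $(0,\infty)$, so $y\mapsto\mathcal P(\zeta,\sqrt y)$ is strictly concave. An attained minimum of strictly concave functions is strictly concave, and hence so is $y\mapsto F^{SK}(\sqrt y)$. It follows that $a_0(h)/h$ is strictly decreasing on $(0,\infty)$. It is continuous and tends to $0$ at infinity. It tends to $\chi$ as $h\downarrow0$, by (F2) and the continuity of $\zeta_h$.

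Set $\gamma_c=1/\chi$. The lower bound on $\gamma_c$ follows from $\chi\le1$ and $\xi''(0)\chi^2\le1$. The function defining $\Omega(\gamma)$ is even, with derivative $\gamma(a_0(\gamma\mu)-\mu)$. If $\gamma\le\gamma_c$, this derivative is negative for all $\mu>0$. If $\gamma>\gamma_c$, let $h(\gamma)>0$ be the unique solution of $a_0(h)/h=1/\gamma$. On $\mu>0$ the derivative then changes sign exactly once, from positive to negative, at
$$\mu(\gamma)=h(\gamma)/\gamma=a_0(h(\gamma))<1.$$
The properties of $h(\gamma)$ follow from those of $a_0(h)/h$. ∎

## 4. The ferromagnetic regime: proof of Theorems 1.2 and 1.3(i)

### 4.1. Setting and inputs

Let $Z_N^\pm(\gamma)$ be the part of the sum $Z_N(\gamma)$ over $\{\pm m\ge0\}$, with Gibbs measure $G_\gamma^\pm$. The processes $H(-\sigma)$ and $H(\sigma)$ have the same law, so
$$\mathbb E\ln Z_N^+=\mathbb E\ln Z_N^-,\qquad\max(Z_N^+,Z_N^-)\le Z_N\le Z_N^++Z_N^-. \tag{4.1}$$
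Let $G_h^{SK}$ be the Gibbs measure of $Z_N^{SK}(h)$.

For $t\in[0,1)$, let $H^1,H^2$ be jointly Gaussian copies of $H$ with $\mathbb EH^1(\sigma)H^2(\tau)=tN\xi(R_{\sigma,\tau})$. We write $\langle\cdot\rangle_t$ for the average over $(\sigma,\tau)\sim G_{h_1}^{SK}\otimes G_{h_2}^{SK}$, where the two factors are built from $H^1$ and $H^2$.

**Lemma 4.1.** *For all $h_1,h_2\in\mathbb R$, $t\in[0,1)$ and $\varepsilon>0$,*
$$\limsup_{N\to\infty}\frac1N\ln\mathbb E\big\langle I(|R_{\sigma,\tau}-u_t(h_1,h_2)|>\varepsilon)\big\rangle_t<0.$$

**Lemma 4.2.** *Let $\gamma>\gamma_c$, $\delta>0$ and $S^\pm=\{|m\mp\mu(\gamma)|\le\delta\}$. Then $\mathbb EG_\gamma^\pm(S^\pm)\to1$. With probability tending to one, $G_\gamma^\pm\le e^{\gamma\delta^2N}G^{SK}_{\pm h(\gamma)}$ on $S^\pm$.*

**Lemma 4.3.** *If $\xi$ is not even and $h_1,\dots,h_n$ are distinct and non-zero, then $(X(h_1),\dots,X(h_n))$ has a non-singular covariance matrix.*

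### 4.2. Proof of the theorems, assuming Lemmas 4.1–4.3

Assign the field $h$ to $Z_N^{SK}(h)$, and the field $\pm h(\gamma)$ to $Z_N^\pm(\gamma)$. Take finitely many such partition functions $Z_i$, with Gibbs measures $G_i$ and fields $h_i$. We claim that
$$W_i:=\frac{\ln Z_i-\mathbb E\ln Z_i}{\sqrt N}\xrightarrow{d}X(h_i)\qquad\text{jointly in }i. \tag{4.2}$$

Let $\langle\cdot\rangle_t^{ij}$ be the average under $G_i\otimes G_j$, built from $H^1$ and $H^2$. Choose $\delta$ in Lemma 4.2 so that the factors $e^{\gamma\delta^2N}$ are outweighed by the decay in Lemma 4.1. This shows that $R_{\sigma,\tau}\to u_t(h_i,h_j)$ in probability under $\mathbb E\langle\cdot\rangle_t^{ij}$.

Let $W=\sum_i\lambda_iW_i$, and let $f$ have a bounded continuous derivative. The Gaussian covariance identity [CDP17, (31)] and bounded convergence give
$$\mathbb EWf(W)=\sum_{i,j}\lambda_i\lambda_j\int_0^1\mathbb E\Big[f'(W(H^1))\langle\xi(R_{\sigma,\tau})\rangle_t^{ij}\Big]dt=\sum_{i,j}\lambda_i\lambda_jC(h_i,h_j)\,\mathbb Ef'(W)+o(1).$$
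Stein's lemma and the Cramér–Wold device prove (4.2). By Gaussian concentration the $W_i$ are uniformly sub-Gaussian, so moments converge too.

*Proof of Theorem 1.2.* Write $h=h(\gamma)$. By (4.1) and (4.2), jointly with the SK free energies,
$$N^{-1/2}\big(\ln Z_N(\gamma)-\mathbb E\ln Z_N^+(\gamma)\big)\xrightarrow{d}\max\{X(h),X(-h)\}=X_+(h)+|X_-(h)|.$$
Centering gives the limit in (i). If $\xi$ is even, then $Z_N^+=Z_N^-$ and $\nu_-=0$. Otherwise $\nu_->0$ by Lemma 4.3, and the limit has third cumulant $\sqrt{2/\pi}\,(4/\pi-1)\nu_-^{3/2}>0$.

The variable $|X_-(h)|$ is uncorrelated with every linear functional of $X$. So the limit in (ii) equals
$$\operatorname{Var}(X_+(h)-X(h'))+(1-2/\pi)\nu_-.$$
For $h'=\pm h$ the first term is $\nu_-$. ∎

*Proof of Theorem 1.3(i).* By (4.1) and (4.2), $N^{-1/2}\ln(Z_N^+(\gamma_j)/Z_N^-(\gamma_j))$ converges jointly to $2X_-(h(\gamma_j))$. By Lemma 4.3 the limit has an everywhere positive density on $\mathbb R^n$. In particular, with probability tending to one, one of the two halves carries all but $o(1)$ of the Gibbs mass at each $\gamma_j$. Lemma 4.2 now gives
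$$\big(\langle m\rangle_{\gamma_j}/\mu(\gamma_j)\big)_{j\le n}\xrightarrow{d}\big(\operatorname{sgn}X_-(h(\gamma_j))\big)_{j\le n}, \tag{4.3}$$
and every sign pattern has positive probability. ∎

### 4.3. Proof of Lemma 4.1

We use two standard tools.

*Positivity principle* [Pan07, Theorem 1]. For each $\eta>0$ there is a random function $g$ on $\Sigma_N$ with the following properties. Given auxiliary variables, it is centered Gaussian with variance bounded in terms of $\eta$ only. For every probability measure $Q$ on $\Sigma_N$, two samples from the measure proportional to $e^gQ$ have overlap at most $-\eta$ with probability at most $\eta$, averaged over $g$. By Jensen's inequality, adding $g$ to a Hamiltonian changes its expected log-partition function by $O_\eta(1)$.

*Ruelle cascades* [Pan13, Chapter 2], [Tal11, Chapter 14]. Let $\zeta$ be finitely supported, with smallest atom $d$ and largest atom $1$. Its cascade consists of random weights $w_\alpha$ and overlaps $q_{\alpha\alpha'}\in\operatorname{supp}\zeta$, with $q_{\alpha\alpha}=1$. Put $\theta(q)=q\xi'(q)-\xi(q)$. Take independent centered Gaussian fields $y(\alpha)$, with covariance $\theta(q_{\alpha\alpha'})$, and $z_1(\alpha),\dots,z_N(\alpha)$, with covariance $\xi'(q_{\alpha\alpha'})-\xi'(d)$. Then, for $x\in\mathbb R^N$,
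$$\begin{aligned}\mathbb E\ln\sum_\alpha w_\alpha e^{\sqrt Ny(\alpha)}&=\frac N2\int_0^1q\xi''(q)\zeta(q)\,dq,\\ \mathbb E\ln\sum_{\alpha,\sigma}w_\alpha e^{\sum_j(x_j+z_j(\alpha))\sigma_j}&=\sum_j\big(\ln2+\Phi_\zeta(d,x_j)\big).\end{aligned} \tag{4.4}$$
Under the averaged Gibbs measure of the second sum, the spins are independent with means $\partial_x\Phi_\zeta(d,x_j)$. This holds because the change of density along the sampled branch factorizes over the sites [Tal11, §14.3].

**Step 1: small $t$.** Let $L=\xi''(1)$ and $t_0=\min\{1/2,1/(16L)\}$. Fix $t\in[0,t_0]$ and write $u=u_t(h_1,h_2)$. We show that
$$\limsup_N\frac1N\mathbb E\ln\big\langle e^{N(R_{\sigma,\tau}-u)^2/16}\big\rangle_t\le0. \tag{4.5}$$

For $i=1,2$, approximate $\zeta_{h_i}$ by a finitely supported $\zeta^i$ with smallest atom $d_i$ and largest atom $1$. Take cascades, fields and perturbations $g^i$ as above, all independent. Let $(x_j^1,x_j^2)_{j\le N}$ be further i.i.d. centered Gaussian pairs, with variances $\xi'(d_i)$ and covariance $t\xi'(u)$. These exist because $|u|\le\bar d$. Define
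$$H_s^i(\sigma,\alpha)=\sqrt s\big(H^i(\sigma)+\sqrt Ny^i(\alpha)\big)+\sqrt{1-s}\sum_j(x_j^i+z_j^i(\alpha))\sigma_j+h_iNm(\sigma)+g^i(\sigma),$$
and, for $\lambda\ge0$,
$$\varphi(s,\lambda)=\frac1N\mathbb E\ln\sum_{\sigma,\alpha,\tau,\tilde\alpha}w_\alpha^1w^2_{\tilde\alpha}\exp\Big(H_s^1(\sigma,\alpha)+H_s^2(\tau,\tilde\alpha)+\lambda N(R_{\sigma,\tau}-u)^2\Big).$$
Let $\pi$ be the associated Gibbs measure and $\langle\cdot\rangle$ its average, with primes marking a second replica. Put $\Delta(x,q)=\xi(x)-\xi(q)-\xi'(q)(x-q)$. Gaussian integration by parts gives
$$\partial_s\varphi=-\frac12\mathbb E\big\langle\Delta(R_{\sigma,\sigma'},q^1_{\alpha\alpha'})+\Delta(R_{\tau,\tau'},q^2_{\tilde\alpha\tilde\alpha'})\big\rangle+t\,\mathbb E\big\langle\Delta(R_{\sigma,\tau},u)-\Delta(R_{\sigma,\tau'},u)\big\rangle .$$

The function $\Delta$ is bounded and Lipschitz, and it is non-negative on $[0,1]^2$. The $\sigma$-marginal of $\pi$ is proportional to $e^{g^1}Q$ with $Q$ independent of $g^1$, and likewise for $\tau$. By the positivity principle, the first term is at most $C\eta$, where $C$ depends only on $\xi$.

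For the second term we use $|\Delta(x,u)|\le L(x-u)^2/2$ and the inequality
$$\langle(R_{\sigma,\tau'}-u)^2\rangle\le\langle(R_{\sigma,\tau}-u)^2\rangle. \tag{4.6}$$
To prove (4.6), let $\pi_0$ be the Gibbs measure at $\lambda=0$, and let $\tilde\pi$ be the product of the $(\sigma,\alpha)$- and $(\tau,\tilde\alpha)$-marginals of $\pi$. Since $\pi_0$ is a product measure, the relative entropies satisfy $\mathrm{KL}(\tilde\pi|\pi_0)\le\mathrm{KL}(\pi|\pi_0)$. But $\pi$ maximizes
$$Q\mapsto\lambda N\int(R_{\sigma,\tau}-u)^2\,dQ-\mathrm{KL}(Q|\pi_0).$$
Comparing with $Q=\tilde\pi$ gives (4.6) for $\lambda>0$. For $\lambda=0$ it is an equality.

Therefore $\partial_s\varphi\le C\eta+tL\,\partial_\lambda\varphi\le C\eta+\partial_\lambda\varphi/16$. Integrating along $\lambda=1/8-s/16$ gives
$$\varphi(1,1/16)\le\varphi(0,1/8)+C\eta. \tag{4.7}$$

Now remove $g^1,g^2$ from both sides, at a cost $O_\eta(1/N)$. At $s=\lambda=0$, the two systems are independent given the $x_j^i$. So under the averaged Gibbs measure the products $\sigma_j\tau_j$ are i.i.d., with mean
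$$u'=\mathbb E\,\partial_x\Phi_{\zeta^1}(d_1,h_1+x_1^1)\,\partial_x\Phi_{\zeta^2}(d_2,h_2+x_1^2).$$
Hoeffding's lemma gives $\mathbb E\langle e^{N(R_{\sigma,\tau}-u')^2/4}\rangle\le\sqrt2$. By Jensen's inequality,
$$\varphi(0,1/8)\le\varphi(0,0)+(u-u')^2/4+O(1/N).$$
With (4.4) and (4.7), this bounds the left side of (4.5) by
$$\sum_{i=1,2}\big(\mathcal P(\zeta^i,h_i)-F^{SK}(h_i)\big)+(u-u')^2/4+C\eta.$$
As $\zeta^i\to\zeta_{h_i}$, the sum tends to $0$, and $u'\to\psi(t\xi'(u))=u$ by (2.2). Letting $\eta\to0$ proves (4.5).

By Gaussian concentration, the logarithm in (4.5) is at most $N\varepsilon^2/32$ outside an event of exponentially small probability. Hence there is $c(\varepsilon)>0$ such that, for every $t\in[0,t_0]$,
$$\limsup_N\frac1N\ln\mathbb E\langle I(|R_{\sigma,\tau}-u_t|>\varepsilon)\rangle_t\le-c(\varepsilon). \tag{4.8}$$

**Step 2: all $t<1$.** We can write $\mathbb E\langle R_{\sigma,\tau}^j\rangle_t=\mathbb E[T_1(H^1)\cdot T_2(H^2)]$, where $T_i$ is the mean of $N^{-j/2}\sigma^{\otimes j}$ under $G^{SK}_{h_i}$. These tensors have norm at most $1$. Their Hermite expansions show that this expectation is a power series in $t$ whose coefficients have absolute sum at most $1$. By Lemma 2.2 and the binomial theorem,
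$$f_N(t)=\mathbb E\langle(R_{\sigma,\tau}-u_t)^k\rangle_t$$
extends holomorphically to the unit disc, with $|f_N|\le2^k$.

Fix $\varepsilon_1\in(0,1)$, and take $k=2\lfloor\delta N\rfloor$ with $0<2\delta\ln(2/\varepsilon_1)<c(\varepsilon_1)$. The functions $k^{-1}\ln|f_N|$ are subharmonic and at most $\ln2$. By (4.8), their upper limit is at most $\ln\varepsilon_1$ at every point of $[0,t_0]$.

For $t\in(t_0,1)$, let $\omega>0$ be the probability that planar Brownian motion from $t$ hits $[0,t_0]$ before the unit circle. Subharmonicity and Fatou's lemma give
$$\limsup_Nf_N(t)^{1/k}\le2\varepsilon_1^\omega.$$
Choose $\varepsilon_1$ so that $2\varepsilon_1^\omega<\varepsilon/2$. Markov's inequality then bounds the probability in the lemma by $2^{-k}$ for large $N$. ∎

### 4.4. Proof of Lemma 4.2

Write $\mu=\mu(\gamma)$, $h=\gamma\mu$ and $F=F^{SK}(h)-\gamma\mu^2/2$. The magnetization takes $N+1$ values, and the slice $\{m=x\}$ contributes at most $Z_N^{SK}(\gamma x)e^{-\gamma Nx^2/2}$ to $Z_N(\gamma)$. By concentration and the Lipschitz property, $F_N^{SK}(\gamma x)\to F^{SK}(\gamma x)$ in probability, uniformly in $x\in[-1,1]$. In the other direction, $m^2\ge2\mu m-\mu^2$ gives $Z_N(\gamma)\ge Z_N^{SK}(h)e^{-\gamma N\mu^2/2}$.

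Thus $F_N(\gamma)\to F$ in probability. By (4.1) and concentration, $N^{-1}\ln Z_N^\pm\to F$ as well. The bound on slices and Proposition 1.1 now give the first assertion. For the second, on $S^\pm$ we have
$$\frac{G_\gamma^\pm(\sigma)}{G_{\pm h}^{SK}(\sigma)}\le e^{\gamma N\delta^2/2}\,\frac{Z_N^{SK}(\pm h)e^{-\gamma N\mu^2/2}}{Z_N^\pm(\gamma)},$$
and the last ratio is $e^{o(N)}$ in probability. ∎

### 4.5. Proof of Lemma 4.3

Fix an odd $p\ge3$ with $\beta_p\ne0$, and write $\succeq$ for coefficientwise comparison of formal series. Equation (2.5) gives $U\succeq A_0$. For each $k\ge1$ it also gives
$$U\succeq\frac{A_k}{k!}(tp\beta_p^2U^{p-1})^k\succeq\frac{(tp\beta_p^2)^k}{k!}A_kA_0^{(p-1)k-1}\,U .$$
Moreover $\xi(U)\succeq\beta_p^2A_0^{p-1}U$. By induction, for every finitely supported sequence $(n_k)_{k\ge1}$ of non-negative integers, there is a monomial $M$ with $c_M>0$ and
$$M(h)=a_0(h)^p\prod_{k\ge1}e_k(h)^{n_k},\qquad e_k:=a_k\,a_0^{(p-1)k-1}.$$

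Suppose that $\sum_j\lambda_jX(h_j)=0$. By (2.8),
$$\sum_j\lambda_j\,a_0(h_j)^p\,P\big(e_1(h_j),e_2(h_j),\dots\big)=0$$
for every polynomial $P$. If the sequences $(e_k(h_j))_k$ are distinct, polynomial interpolation gives $\lambda_j=0$ for all $j$. So it suffices to recover $h\ne0$ from $(e_k(h))_k$.

Since $d(h)>0$, the function $\partial_x\Phi^h(0,\cdot)$ is a Gaussian convolution of a bounded function, and hence is entire. With $a_0=a_0(h)$,
$$1+\sum_{k\ge1}e_k(h)\frac{y^k}{k!}=\frac1{a_0}\,\partial_x\Phi^h\big(0,\,h+a_0^{p-1}y\big).$$
Because $p$ is odd, $a_0^{p-1}>0$. By (F2), the right side therefore tends to $1/a_0$ as $y\to+\infty$, which determines $a_0$. Its only real zero is $y=-h/a_0^{p-1}$, which then determines $h$. ∎

## 5. The phase boundary: proof of Theorem 1.3(ii) and (iii)

Let $\rho_0=\xi''(0)\chi^2$. Case (ii) is $\rho_0=1$, and case (iii) is $\rho_0<1$.

### 5.1. Proof of Theorem 1.3(ii)

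Equation (2.5) gives $U\succeq t\xi''(0)A_1U$. Multiplying by powers of $U$, we get $\xi(U)\succeq t\xi''(0)A_1\xi(U)$. So the coefficient of $(tA_1)^jM$ in $\xi(U)$ is at least $\xi''(0)^jc_M$.

Since $a_1$ is even, this monomial has the same parity as $M$. Hence, for every $M$ with $M(\cdot)$ odd,
$$\nu_-(h)\ge c_MM(h)^2\sum_{j\ge0}\frac{(\xi''(0)a_1(h)^2)^j}{\ell_M+j+1}.$$
As $h\downarrow0$ we have $\xi''(0)a_1(h)^2\to1$, so the sum tends to infinity. Thus every coordinate of the unit vector $X_-(h)/\sqrt{\nu_-(h)}$ in the orthonormal family $(z_M)$ tends to $0$. This vector therefore converges weakly to $0$ in $L^2$.

Given $n$, we can now choose successively $\gamma_1>\dots>\gamma_n$ in $(\gamma_c,\gamma_c+\varepsilon)$ so that the $X_-(h(\gamma_j))$ have arbitrarily small pairwise correlations. Their signs are then arbitrarily close in law to independent fair signs. By (4.3), for every $k$,
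$$\liminf_N\mathbb P\big(\mathcal N_N((\gamma_c,\gamma_c+\varepsilon))\ge k\big)\ge\mathbb P\big(\mathrm{Bin}(n-1,\tfrac12)\ge k\big).$$
Letting $n\to\infty$ completes the proof. ∎

### 5.2. Proof of Theorem 1.3(iii)

Let $p$ be the smallest odd index with $\beta_p\neq0$, and let $h_1,h_2\downarrow0$. All error terms below are uniform in $t$. Put
$$u=u_t(h_1,h_2),\qquad w=-u_t(h_1,-h_2),\qquad k_t=(1-t\rho_0)^{-1}.$$
By (2.6), $u=\psi(t\xi'(u))$ and $w=\psi(-t\xi'(-w))$. Since $|u|,|w|\le\bar d\to0$, the mean value theorem and (2.4) show that both $u$ and $w$ equal $(k_t+o(1))A_0$.

Subtracting the two equations gives
$$u-w=(t\rho_0+o(1))(u-w)+(2p\beta_p^2\chi^2t+o(1))w^{p-1}.$$
Hence $u-w=(2p\beta_p^2\chi^2tk_t^p+o(1))A_0^{p-1}$, and
$$\xi(u)-\xi(-w)=[\xi(u)-\xi(w)]+[\xi(w)-\xi(-w)]=2\beta_p^2\big(pt\rho_0k_t^{p+1}+k_t^p+o(1)\big)A_0^p.$$
The main term in parentheses is the derivative of $tk_t^p$. Integrating over $t$,
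$$\operatorname{Cov}(X_-(h_1),X_-(h_2))=(\beta_p^2+o(1))\Big(\frac{a_0(h_1)a_0(h_2)}{1-\rho_0}\Big)^p.$$
So the correlation of $X_-(h_1)$ and $X_-(h_2)$ tends to $1$, and (4.3) gives the claim. ∎

## 6. The cubic perturbation: proof of Theorem 1.4

Fix $\beta>1$ and let $\xi(x)=\beta^2x^2/2+bx^3$. Denote by $\zeta_*$ the Parisi measure at $b=h=0$. By [Lop26, Theorem 1.1], its support is an interval $[0,q_\beta]$ with $q_\beta>0$, and it has no atom at $0$.

### 6.1. Marginal stability persists

**Lemma 6.1.** *There are $b_0,h_0>0$ such that $\Gamma'(d(h))=1$ whenever $0\le b<b_0$ and $|h|<h_0$.*

*Proof.* The function $\Gamma$ is $C^1$ and equals the identity on $\operatorname{supp}\zeta_h$. So it suffices to show that $d(h)$ is not isolated in the support.

Suppose that it is isolated along a sequence $(b_n,h_n)\to(0,0)$. The corresponding Parisi measures converge to $\zeta_*$. For large $n$ their supports therefore have two smallest points $d_n<d_n'$. Moreover $d_n'\to0$, and the mass $m_n$ at $d_n$ tends to $0$.

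On $(d_n,d_n')$, write $\Gamma(q)=J(\xi'(q))$. By (2.1),
$$J''=\mathbb E[D_3^2-2m_nD_2^3],\qquad J'''=\mathbb E[D_4^2-12m_nD_2D_3^2+6m_n^2D_2^4].$$
Uniformly on this interval, $V_q\to0$ in probability. So by (F2) and Lemma 2.1, again uniformly,
$$\Gamma'''=J'''\,(\xi'')^3+18b_nJ''\xi''\longrightarrow\beta^6\big(\partial_x^4\Phi_{\zeta_*}(0,0)\big)^2>0 .$$
For large $n$, then, $\Gamma'$ is strictly convex on $[d_n,d_n']$. It is at most $1$ at both ends by (F3), and hence is less than $1$ inside. This contradicts $\Gamma(d_n')-\Gamma(d_n)=d_n'-d_n$. ∎

From now on, fix $b\in(0,b_0)$ and put $\kappa=3b/\beta^2$. At $h=0$ the lemma gives $\beta^2\chi^2=1$, so $\gamma_c=\beta$.

### 6.2. The covariance near the boundary

Let $\gamma\downarrow\beta$, $h=h(\gamma)$ and $d=d(h)$. By (2.4), $\Lambda''=2\kappa+o(1)$ on $[0,d]$. By (2.3) and Lemma 6.1, $\Lambda(d)=d$ and $\Lambda'(d)=1$. Taylor expansion around $d$ gives
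$$a_0(h)^2=\Lambda(0)=(\kappa+o(1))d^2,\qquad\beta^2a_1(h)^2=\Lambda'(0)=1-(2\kappa+o(1))d.$$
In particular, $h=\gamma a_0(h)=O(d)$. Since $\partial_x^3\Phi^h(0,x)=O(x)$, we also have $1/\gamma=a_0(h)/h=a_1(h)+O(h^2)$. Writing $\gamma=\beta(1+\varepsilon)$, we conclude that
$$d\sim\varepsilon/\kappa,\qquad\mu(\gamma)=a_0(h)\sim\varepsilon/\sqrt\kappa,\qquad\beta a_1(h)=1-\varepsilon+o(\varepsilon). \tag{6.1}$$

**Lemma 6.2.** *Fix $y_1,y_2>0$ and let $h_i=h(\beta(1+\varepsilon y_i))$. Put $c=\cosh(\frac12\ln(y_1/y_2))$. As $\varepsilon\downarrow0$,*
$$C(h_1,\pm h_2)\sim\frac{\beta^2\varepsilon^3(y_1y_2)^{3/2}}{2\kappa^2}\,I_\pm(c),\qquad I_\pm(c)=\int_{2c}^\infty\frac{\big(a-\sqrt{a^2\mp4}\big)^2}4\,da.$$

*Proof.* Write $u_t(h_1,\pm h_2)=\pm\varepsilon v/\kappa$ and $t=1-\varepsilon s$. The bound $|u_t|\le\bar d$ and (6.1) give $|v|\le\sqrt{y_1y_2}+o(1)$. By (2.4), $\psi(x)=A_0+A_1x+o(x^2)$. By (6.1),
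$$A_0=\frac{\varepsilon^2}\kappa\big(y_1y_2+o(1)\big),\qquad\beta^2A_1=1-\varepsilon(y_1+y_2)+o(\varepsilon).$$
Also $\pm\xi'(u_t)=(\beta^2\varepsilon/\kappa)(v\pm\varepsilon v^2)$. Substituting in (2.6) and multiplying by $\kappa/\varepsilon^2$, we obtain
$$sv=y_1y_2-t(y_1+y_2)v\pm tv^2+o(1),$$
uniformly in $t\in[0,1)$. In particular $v=O(1/(1+s))$, uniformly for small $\varepsilon$.

Fix $s>0$ and let $a=s+y_1+y_2$. Every limit point of $v$ solves $\pm v^2-av+y_1y_2=0$. Since $a>2\sqrt{y_1y_2}$, exactly one root has modulus at most $\sqrt{y_1y_2}$. Hence
$$v^2\longrightarrow\tfrac14\big(a-\sqrt{a^2\mp4y_1y_2}\big)^2 .$$
By (2.7),
$$C(h_1,\pm h_2)\sim\frac{\beta^2\varepsilon^3}{2\kappa^2}\int_0^{1/\varepsilon}v^2\,ds.$$
Dominated convergence and the rescaling $a\mapsto a\sqrt{y_1y_2}$ finish the proof. ∎

The integrand of $I_+-I_-$ is $\frac a2(\sqrt{a^2+4}-\sqrt{a^2-4})-2$. It has the antiderivative $\frac16((a^2+4)^{3/2}-(a^2-4)^{3/2})-2a$, which vanishes at infinity. Therefore
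$$I_+(c)-I_-(c)=\frac43\Big(3c+(c^2-1)^{3/2}-(c^2+1)^{3/2}\Big). \tag{6.2}$$
The substitution $a=v+1/v$ gives $I_+(1)=\int_0^1(1-v^2)\,dv=2/3$.

### 6.3. Proof of Theorem 1.4

(i) We have shown that $\gamma_c=\beta$, and the asymptotics of $\mu$ are in (6.1). By (2.9), Lemma 6.2 and (6.2),
$$\frac{\nu_-}{\nu_++\nu_-}\longrightarrow\frac{I_+(1)-I_-(1)}{2I_+(1)}=3-2\sqrt2.$$

(ii) The covariance of $X_-(h_1)$ and $X_-(h_2)$ is $\frac12(C(h_1,h_2)-C(h_1,-h_2))$. Apply Lemma 6.2 with $y_j=e^{-x_j}/\beta$. By (6.2), the correlation of $X_-(h(\gamma_i))$ and $X_-(h(\gamma_j))$ tends to $r(x_i-x_j)$. So $r$ is positive semidefinite, and the normalized Gaussian vectors converge in law to $(Y(x_j))_j$. The claim follows from (4.3).

(iii) Fix a mesh $\delta>0$ and let $\gamma_j=\beta+e^{-j\delta}$. Let $\iota_j$ be the indicator that $X_-(h(\gamma_j))$ and $X_-(h(\gamma_{j+1}))$ have opposite signs. By the proof of (ii), each block $(\iota_j,\dots,\iota_{j+k-1})$ converges in law, as $j\to\infty$, to the corresponding block for the stationary sequence $(Y(i\delta))_i$.

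That sequence is ergodic, because $r(x)\to0$ as $x\to\infty$. As $k\to\infty$, its block averages therefore converge in $L^1$ to $\pi^{-1}\arccos r(\delta)$. Splitting $\{0,\dots,n-1\}$ into blocks of length $k$, and letting $n\to\infty$ and then $k\to\infty$, we get
$$\frac1n\sum_{j<n}\iota_j\longrightarrow\frac{\arccos r(\delta)}\pi\qquad\text{in }L^1. \tag{6.3}$$

From (1.1), $r(\delta)=1-\frac38(1+\sqrt2)\delta^2+O(\delta^3)$. Hence
$$\lim_{\delta\downarrow0}\frac{\arccos r(\delta)}{\pi\delta}=\frac{\sqrt{3+3\sqrt2}}{2\pi}.$$
Choose $\delta$ so that this ratio exceeds $K$, and take $n=\lfloor\delta^{-1}\ln(1/\varepsilon)\rfloor$. Then $\gamma_0,\dots,\gamma_n$ lie in $[\beta+\varepsilon,\beta+1]$. By (4.3),
$$\liminf_N\mathbb P\Big(\mathcal N_N([\beta+\varepsilon,\beta+1])\ge K\ln\frac1\varepsilon\Big)\ge\mathbb P\Big(\sum_{j<n}\iota_j\ge K\ln\frac1\varepsilon\Big).$$
By (6.3), the right side tends to $1$ as $\varepsilon\downarrow0$. ∎
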